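\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\cost}{\mathrm{cost}}

\title{An Approximation Scheme for Locally Constrained Spanning Trees\\ in the Plane with Boundedly Many Edge Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ points in the Euclidean plane, we look for a shortest rooted spanning tree whose edges each receive one of $\tau$ types. Every point may restrict, in an arbitrary way, the type of the edge to its parent together with its numbers of children of each type. For every fixed $\tau$, we give a deterministic polynomial-time approximation scheme (PTAS) that violates no constraint. One type already gives a PTAS when each point has its own arbitrary set of allowed degrees, which covers the \textsc{Maximum Degree}, \textsc{Minimum Degree} and \textsc{Fixed-Leaves Minimum Degree} spanning tree problems. More generally, the tree may also be required to satisfy any fixed formula of counting monadic second-order logic about vertex-colored trees. We also obtain a PTAS in the plane for the bipartite traveling salesman problem, and for $k$-median with nonuniform lower and upper capacities. Some bound on the number of types is needed, since feasibility is $\mathsf{W}[1]$-hard parameterized by $\tau$.
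\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ points in the Euclidean plane, one of which is the root. Consider a spanning tree of the complete graph on $V$ in which each edge has one of $\tau$ \emph{types}. The \emph{profile} of a point records the type of the edge to its parent and the number of its children joined to it by each type. Every point comes with a list of allowed profiles, and we want a shortest tree that obeys all the lists. The types are chosen together with the tree.

Viana, Camp\^elo, Sau and Silva~\cite{VCSS} showed that many constrained spanning tree problems fit into one model, whose constraints count selected edges. They asked whether global constraints, such as bounds on the diameter or on the number of leaves, fit as well. One would like a unifying model to come with a unifying algorithm. This is impossible for their model unless $\mathsf{P}=\mathsf{NP}$: its constraints can name individual edges, and feasibility is then $\mathsf{NP}$-complete even in complete graphs~\cite{KLM}. We show that a unifying algorithm exists in the plane when the constraints count edges by type.

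\paragraph{Our contribution.}
Our main result is Theorem~\ref{thm:main}: \emph{for every fixed $\tau$, the above problem has a deterministic PTAS}. The exponent of the running time is $O(\tau/\varepsilon)$, and all constraints are satisfied exactly. Profiles may have nonnegative costs, and lengths may be multiplied by polynomially bounded nonnegative integer weights that depend on the type. As a consequence, each of the following problems has a PTAS in the Euclidean plane.
\begin{enumerate}[(i)]
\item\label{r1} Find a shortest spanning tree in which the degree of each point $v$ belongs to a given set $S_v$. The sets are arbitrary and are part of the input. This includes all the degree constrained problems of~\cite{VCSS}.
\item\label{r2} Solve the same problem for colored points, when the tree must also satisfy a fixed formula of counting monadic second-order logic ($\mathsf{CMSO}$), and the input prescribes the sizes of its free vertex-set variables. This includes any bound on the number of leaves and any fixed bound on the diameter, measured in edges.
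\item\label{r3} Find a shortest tour whose sequence of colors belongs to a fixed regular language. This includes the bipartite traveling salesman problem.
\item\label{r4} Solve $k$-median or facility location when each facility has an arbitrary nonnegative, possibly infinite, cost for each possible number of clients.
\end{enumerate}
For fixed $\tau$, we also obtain an exact polynomial algorithm in metrics of bounded treewidth and a randomized $O(\log n)$-approximation in all metrics. On the negative side, feasibility is $\mathsf{W}[1]$-hard parameterized by $\tau$. Our constraints concern the abstract tree only, so edges may cross and angles are not restricted.

Two difficulties separate this problem from the traveling salesman problem. First, a line may have to be crossed $\Omega(n)$ times, for instance when forced leaves lie on one side and their only possible parents on the other. So the number of crossings cannot be reduced. Second, an edge cannot simply be added to restore connectivity, since the lists may allow no change of profile at all.

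We handle both by replacing the tree with $\tau$ integer flows along which every point can reach the root. Such flows can always be turned back into a tree, so we are free to add circulations. We add two families of them along the lines of a quadtree. The first lets us certify reachability at $O(\tau/\varepsilon)$ places on the boundary of each cell, however many edges cross it. The second makes the flow across that boundary describable by a logarithmic number of bits.

\paragraph{Related work.}
We describe what was known for the special cases, and then the origin of the tools.

\paragraph{\it Degree constraints:}
In the plane, the problem with maximum degree three or four is $\mathsf{NP}$-hard~\cite{PV,FH}. Constant factors are known, such as $1.402$ for degree three~\cite{Chan} and $2$ for individual upper bounds that are all at least two~\cite{FKKRY}. Arora and Chang~\cite{AC} gave a quasi-polynomial scheme for a uniform upper bound. For general weights, Singh and Lau~\cite{SL} attain the optimal cost while violating degree bounds by one. Arbitrary degree sets have been studied from the viewpoint of exact algorithms~\cite{BFGHS}. We know of no earlier approximation scheme for minimum degrees, prescribed degrees, or arbitrary degree sets.

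\paragraph{\it Other constraints:}
Laue and Matijevi\'c~\cite{LM} gave a PTAS for trees of fixed depth in the plane. For the bipartite traveling salesman problem, the best factor we know of is $2$~\cite{CM}. Cohen-Addad~\cite{CA} gave a PTAS for $k$-median with uniform capacities in the plane. We know of no earlier result of the generality of~\ref{r2}.

\paragraph{\it Techniques:}
Shifted quadtrees, portals and patching are due to Arora~\cite{Arora}. Charging a patch to the gap between consecutive crossings follows Kisfaludi-Bak, Nederlof and W\k{e}grzycki~\cite{KNW}. The closest precedent for describing a large flow across a side with logarithmically many bits is~\cite{CA}. Our rounding is the classical approximation of a function of bounded variation by a step function (see~\cite{BS}). Lemma~\ref{lem:tree} is a metric form of the Euler-type theorem on Parikh images of context-free grammars~\cite{Esparza,VSS}, and is related to the flow technique of~\cite{FKKRY}. What is new here is its use to patch trees under arbitrary typed constraints, with reachability and flow compressed separately.

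\paragraph{Organization.}
Section~\ref{sec:defs} contains the definitions, Section~\ref{sec:hard} the hardness result, and Section~\ref{sec:pos} the algorithms. Results~\ref{r1}--\ref{r4} are derived in Section~\ref{sec:models}, and Section~\ref{sec:concl} lists open questions.

\section{Definitions and notation}\label{sec:defs}

\paragraph{Typed trees.}
We write $[\tau]=\{1,\dots,\tau\}$. Let $V$ be a set of $n\ge2$ \emph{points} with a \emph{root} $\rho\in V$. Each point $v$ has a location $p_v$ in a metric space with distance $d$, and different points may share a location. A \emph{typed tree} is a spanning tree of the complete graph on $V$, directed towards $\rho$, with a type $t(e)\in[\tau]$ for each edge $e$. The \emph{profile} of $v$ is the pair $(a_v,x_v)$, where $a_v$ is the type of the edge leaving $v$, and $x_v(t)$ is the number of edges of type $t$ entering $v$. We set $a_\rho=0$.

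\paragraph{Definition of the problems.}
An instance gives, for each point $v$, a list $L_v$ of profiles with nonnegative rational costs $c_v$. It also gives a weight $\omega_t\in\{0,\dots,W\}$ for each type, where $W\ge1$. A typed tree $T$ is \emph{feasible} if the profile of every point is in its list. Its cost is
\[
\cost(T)=\sum_{uv\in E(T)}\omega_{t(uv)}\,d(p_u,p_v)+\sum_{v\in V}c_v(a_v,x_v).
\]
The \textsc{Typed Constrained Spanning Tree} problem (\texttt{TCST}) asks whether a feasible tree exists. The answer does not depend on the locations. The problem of finding a feasible tree of minimum cost is denoted by \texttt{TCMST}, and that cost by $\OPT$. We write $b$ for the bit length of the instance. In the Euclidean plane, coordinates are rational.

For fixed $\tau$, a list has at most $(\tau+1)n^\tau$ entries, so writing the lists explicitly is no restriction.

\section{A hardness result}\label{sec:hard}

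We first show that the exponent of any approximation algorithm must grow with $\tau$.

\begin{theorem}\label{thm:hard}
\texttt{TCST} is $\mathsf{W}[1]$-hard parameterized by $\tau$. Unless the Exponential Time Hypothesis fails, it cannot be solved in time $f(\tau)\,b^{o(\tau/\log\tau)}$ for any computable function $f$.
\end{theorem}

\begin{proof}
Both statements hold for \textsc{Unary Bin Packing} parameterized by the number $k$ of bins~\cite{JKMS}. Let the bins have capacity $B$. By adding items of size one, we may assume that the sizes $s_i$ add up to $kB$.

Set $\tau=k+1$. For each $t\in[k]$, create $B$ points that have no children and whose leaving edge has type $t$. For each item $i$, create a point whose leaving edge has type $k+1$ and that has exactly $s_i$ children, all of one freely chosen type in $[k]$. The root accepts only children of type $k+1$. A feasible tree exists if and only if the items can be assigned to the types in $[k]$ so that each type receives total size $B$.
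\end{proof}

\section{Positive results}\label{sec:pos}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:main}
Given $0<\varepsilon\le1$ and an instance of \texttt{TCMST} in the Euclidean plane, one can find a feasible tree of cost at most $(1+\varepsilon)\OPT$, or decide that no feasible tree exists, in deterministic time $(n\tau W/\varepsilon)^{O(\tau/\varepsilon)}\,b^{O(1)}$.
\end{theorem}

Sections~\ref{sec:net} and~\ref{sec:dp} are valid in every metric space. Section~\ref{sec:plane} contains the geometric argument, and Section~\ref{sec:other} treats other metrics.

\subsection{Replacing trees by networks}\label{sec:net}

A \emph{hub} is a pair $(z,t)$ of a location and a type. A \emph{link} of type $t$ is an arc from a hub $(z,t)$ to another hub $(z',t)$, and it costs $\omega_t\,d(z,z')$. A \emph{partial network} $N$ on $V'\subseteq V$ consists of a profile $(a_v,x_v)\in L_v$ for each $v\in V'$, and a finite multiset of links. Its cost is the total cost of these profiles and links.

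The nodes of the digraph $D(N)$ are the hubs and the points of $V'$. Its arcs are
\begin{itemize}
\item the links;
\item one arc from $v$ to $(p_v,a_v)$, for each $v\in V'\setminus\{\rho\}$; and
\item $x_v(t)$ parallel arcs from $(p_v,t)$ to $v$, for each $v\in V'$ and $t\in[\tau]$.
\end{itemize}
The \emph{excess} $\ex_N$ assigns to each hub its in-degree minus its out-degree in $D(N)$. We call $N$ a \emph{network} if $V'=V$, the excess is zero, and every point can reach $\rho$ in $D(N)$.

A feasible tree gives a network of the same cost, with a link for each edge between distinct locations. The converse also holds, even though links may meet at locations where there is no point.

\begin{lemma}\label{lem:tree}
Given a network $N$, one can find a feasible tree of cost at most $\cost(N)$ in time polynomial in the number of arcs of $D(N)$.
\end{lemma}

\begin{proof}
The nodes that cannot reach $\rho$ are all hubs, and no arc leaves this set of nodes. Since the excess is zero, no arc enters it either, and we delete it.

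At every hub, fix a bijection from the entering arcs to the leaving arcs. If an arc $f$ enters a hub, let $\nxt(f)$ be its image under the bijection. If $f$ enters a point $v\ne\rho$, let $\nxt(f)$ be the unique arc leaving $v$. Call a cycle of the map $\nxt$ a \emph{circuit}. Distinct circuits share no arc. We change the bijections until no circuit remains.

Among the nodes visited by circuits, let $z$ be closest to $\rho$, counting arcs of $D(N)$. Let $e$ be the first arc of a shortest path from $z$ to $\rho$. By the choice of $z$, the arc $e$ is in no circuit. Let $f$ be an arc that enters $z$ and lies in a circuit $\Gamma$, and put $g=\nxt(f)$. As $g\ne e$, the node $z$ is a hub. Let $f'$ be the arc with $\nxt(f')=e$, which is in no circuit either. Redefine
\[
\nxt(f)=e,\qquad \nxt(f')=g.
\]
This destroys $\Gamma$ and keeps the other circuits. A new circuit must contain $f$ or $f'$. If it contains $f'$, it continues with $g$ and follows $\Gamma$ up to $f$. Hence there is at most one new circuit, and it contains $f$ and $e$. So either the number of circuits drops, or it stays the same and some circuit comes closer to $\rho$. After polynomially many steps there is no circuit.

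Now iterating $\nxt$ from any arc ends at $\rho$. For $v\neq\rho$, start with the arc leaving $v$ and iterate until a point is entered. Make this point the parent of $v$, by an edge of type $a_v$. Following parents leads to $\rho$, so we obtain a typed tree.

All hubs on the walk from $v$ to its parent have type $a_v$. The walks of different points are arc-disjoint, since we used bijections at the hubs. Every arc entering a point ends one of these walks, because tracing it backwards through the bijections cannot repeat an arc. Thus every point has the same profile in the tree as in $N$. By the triangle inequality, each edge costs at most as much as the links of its walk.
\end{proof}

\subsection{A dynamic program}\label{sec:dp}

We next describe the decompositions over which we can optimize. A \emph{frame} consists of:
\begin{itemize}
\item a finite set $C$ of locations that contains every $p_v$;
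\item a finite set of \emph{pieces}, made of the points of $V$ and of further objects called \emph{regions};
\item a rooted tree whose leaves are the pieces and whose nodes have at most four children, where each node is identified with the set of pieces below it and is called a \emph{part};
\item for each part $X$, a list $M(X)$ of integer functions on $C\times[\tau]$; and
\item an integer $\kappa\ge1$.
\end{itemize}
A \emph{joint} is a hub in $C\times[\tau]$ together with a set of at least two pieces. A part \emph{splits} a joint if it contains some, but not all, of these pieces.

Let $N$ be a network whose links have their ends in $C\times[\tau]$, and assign each link to a region. Each part $X$ then has a partial network $N_X$, made of the profiles of its points and the links of its regions. We say that $N$ \emph{respects} the frame if the assignment and a family of joints can be chosen so that the following hold.
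\begin{enumerate}[(F1)]
\item For every part $X$, we have $\ex_{N_X}\in M(X)$.
\item Joints with the same hub have no piece in common, and every part splits at most $\kappa$ joints.
\item Every point can reach $\rho$ in the \emph{glued digraph}. This digraph is obtained from the disjoint union of the digraphs $D(N_Y)$, over all pieces $Y$, by identifying for each joint the copies of its hub in its pieces.
\end{enumerate}
Thus flow may pass between pieces at many hubs, but reachability may use only the joints.

\begin{lemma}\label{lem:dp}
Consider a frame in which $\Lambda$ bounds $\tau$, $|C|$, the number of pieces, and the absolute values taken by the listed functions. In time $(\Lambda^{\kappa}\,b\max_X|M(X)|)^{O(1)}$, one can either find a network that costs at most as much as every network respecting the frame, or conclude that no network respects it.
\end{lemma}

\begin{proof}
A \emph{mark} is a hub in $C\times[\tau]$ together with a \emph{rank} in $[\Lambda^3]$. When speaking of reachability, we identify a mark with its hub. A \emph{signature} of a part $X$ is a triple $(\mu,A,B)$, where $\mu\in M(X)$, and $A$ and $B$ are sets of at most $\kappa$ marks. A partial network on the points of $X$ \emph{fits} this signature if
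\begin{itemize}
\item its excess is $\mu$;
\item each point of $X$ reaches $\rho$ or a mark of $A$; and
\item each mark of $B$ reaches $\rho$ or a mark of $A$ of smaller rank.
\end{itemize}
Informally, the marks in $A$ are assumed to reach the root, and those in $B$ are shown to reach it. The ranks prevent circular assumptions.

\smallskip\noindent\emph{The algorithm.}
For each part and each signature $(\mu,A,B)$, we store the cheapest of the following candidates, if there is one.

For a point $v$, the candidates are the profiles in $L_v$ that fit the signature without any link.

For a region, we try every set $K$ of at most $2\kappa$ links on $C\times[\tau]$ along which each mark of $B$ reaches a mark of $A$ of smaller rank. We add to $K$ a cheapest multiset of links with excess $\mu-\ex_K$, if one exists. By the triangle inequality, this is one transportation problem for each type, from the hubs of negative excess to those of positive excess. Its solution has $\Lambda^{O(1)}$ links.

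For a part with children $X_j$, we try all signatures $(\mu_j,A_j,B_j)$ of the children such that
\begin{equation}\label{eq:merge}
\mu=\sum_j\mu_j,\qquad \bigcup_jA_j\subseteq A\cup\bigcup_jB_j,\qquad B\subseteq\bigcup_jB_j.
\end{equation}
The candidate is the union of the partial networks stored for them.

We output the entry of the top part for $(0,\emptyset,\emptyset)$. A part $X$ has $|M(X)|\Lambda^{O(\kappa)}$ signatures, which gives the running time.

\smallskip\noindent\emph{The output is a network.}
It is enough to show that every candidate fits its signature. This is clear for pieces. For a union, we claim that each mark of rank $i$ in $\bigcup_jA_j$ reaches $\rho$ or a mark of $A$ of rank at most $i$. Indeed, such a mark lies in $A$ or in some $B_j$. In the latter case it reaches $\rho$ or a mark of $A_j$ of smaller rank, and we use induction on $i$. The claim and~\eqref{eq:merge} give the three required properties.

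\smallskip\noindent\emph{The output is cheap.}
Let $N$ respect the frame. Each joint is a node of the glued digraph. In that digraph, take a tree $S$ directed towards $\rho$ that spans all nodes reaching $\rho$, and discard the joints outside $S$. There are at most $\Lambda^3$ joints. Give them distinct ranks that decrease along the paths of $S$, so that each joint becomes a mark. The \emph{owner} of a joint is the piece containing the arc of $S$ that leaves it.

For a part $X$, consider the joints that it splits. Let $A_X$ contain those whose owner is outside $X$, and $B_X$ those whose owner is in $X$. Then $(\ex_{N_X},A_X,B_X)$ is a signature, and it equals $(0,\emptyset,\emptyset)$ for the top part. These signatures satisfy~\eqref{eq:merge}. Indeed, a joint of $A_{X_j}$ is owned either outside $X$, and then lies in $A_X$, or in another child $X_i$, and then lies in $B_{X_i}$. A joint of $B_X$ is split by the child that contains its owner.

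It remains to show that the entry of each piece $Y$ for this signature costs at most $\cost(N_Y)$. Start at a joint of $B_Y$, or at $Y$ itself if it is a point, and follow $S$. The path uses arcs of $D(N_Y)$ until it arrives at $\rho$ or at a joint owned by another piece. Such a joint belongs to $A_Y$, and ranks decrease along the path. So $N_Y$ fits the signature, which settles the case of a point.

If $Y$ is a region, these paths form a forest of links whose leaves are in $B_Y$. Shortcut every node outside $B_Y$ that has exactly one entering and one leaving link in the forest. This preserves the excess and does not increase the cost. The resulting set $K$ has at most $2\kappa$ links, since the tail of each is in $B_Y$ or has in-degree at least two. The algorithm therefore tries $K$. The links of $N_Y$ outside the forest have excess $\ex_{N_Y}-\ex_K$, so they cost at least as much as the links that the algorithm adds.
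\end{proof}

\subsection{Points in the plane}\label{sec:plane}

Fix an integer $r\ge40$, and assume for now that all coordinates are integers in $[0,2^{h-1})$. Put $m=hr$. For a \emph{shift} $\sigma\in\{0,\dots,2^{h-1}-1\}$, translate all points by $(\sigma+\frac12,\ \sigma+2^{-h})$. They now lie in the interior of the square $[0,2^h]^2$. Divide this square recursively into four equal squares, down to side length one. All these squares are called \emph{cells}.

The \emph{grid lines} are the lines $x=j$ and $y=j$ for integers $0<j<2^h$, and \emph{grid vertices} are the locations with integer coordinates. No point lies on a grid line. The points in a unit cell all have the same location, which we call its \emph{site}.

No segment between two points contains a grid vertex. This is clear for a vertical segment. If the ends differ by $\Delta\ge1$ in abscissa, then at an integer abscissa the ordinate is $2^{-h}$ plus a multiple of $1/(2\Delta)$. This is not an integer, since $2^{-h}<1/(2\Delta)$.

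\paragraph{Cuts and portals.}
Let $\lambda(j)$ be the largest power of two dividing $j$. Within the square, divide the lines $x=j$ and $y=j$ into segments of length $\lambda(j)$, called \emph{cuts}. We use two properties.
\begin{itemize}
\item Each side of a cell lies in one cut or on the outer boundary.
\item A grid vertex in the interior of a cut is an end of the perpendicular cuts that contain it. Indeed, if $\lambda(j)$ does not divide $j'$, then $\lambda(j')$ divides $j$.
\end{itemize}
Identify a cut of length $L$ with $[0,L]$, and put $y_i=iL/m$. The \emph{portals} of the cut are $y_1,\dots,y_{m-1}$. A function on the cut is \emph{coarse} if it vanishes outside the portals and has value $qz_i$ at $y_i$, for integers $q,z_1,\dots,z_{m-1}$ with
\[
1\le q\le n,\qquad \sum_i|z_i|\le2m .
\]
A cut has at most $n\,2^m\binom{3m}{m}\le n\,2^{4m}$ coarse functions.

\paragraph{The frame of a shift.}
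The set $C$ consists of the sites, the grid vertices in the square, the portals, and the intersections of grid lines with segments between points. The regions are the unit cells. Each cell gives a part, made of the unit cells and the points that it contains, and these parts are nested as the cells are. The part of a unit cell is decomposed further by splitting off its points one at a time. In this way each part $X$ is associated with a cell $R$.

The list $M(X)$ contains the functions that, for each type, are a sum of
\begin{itemize}
\item for each side of $R$ that lies in a cut, a coarse function of that cut restricted to the interior of the side;
\item integers of absolute value at most $6n$ at the corners of $R$; and
\item if $R$ is a unit cell containing points, an integer of absolute value at most $n$ at its site.
\end{itemize}
Thus $|M(X)|\le(n2^m)^{O(\tau)}$. Finally, we set $\kappa=4\tau(r+2)+\tau$.

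\begin{lemma}\label{lem:structure}
For every feasible tree $T$, there is a shift whose frame is respected by a network of cost at most $(1+12/r)\cost(T)$.
\end{lemma}

\begin{proof}
We construct a network for each shift and then bound its average cost. Keep the profiles of $T$. Draw each edge as a directed segment, and divide it at its crossings with the grid lines. Each resulting subsegment becomes a link of the type of the edge, assigned to the unit cell containing it. This is a network of cost $\cost(T)$. All links added below come in opposite pairs, so it remains a network.

\smallskip\noindent\emph{Step 1: reachability.}
Consider a cut $s$ of length $L$ and a type $t$. List, in order, the locations where edges of type $t$ cross $s$, in either direction. Break the list into \emph{groups} at every gap longer than $L/r$. There are at most $r$ groups. The interval spanned by a group is its \emph{patch}, and it lies in the interior of $s$.

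Divide each patch at the locations of its group and at the grid vertices. Each resulting interval borders one unit cell on each side of $s$. To each of these two unit cells, add two opposite links of type $t$ along the interval.

We use three kinds of joints.
\begin{enumerate}[(J1)]
\item For each group, choose one of its locations $y$. Take the hub $(y,t)$ with the two unit cells containing $y$.
\item For each grid vertex $z$ in a patch and each side of $s$, take the hub $(z,t)$ with the two unit cells on that side that have $z$ as a corner.
\item For each site $p$ and each type $t$, take the hub $(p,t)$ with the unit cell containing $p$ and all points located at $p$.
\end{enumerate}
Joints with the same hub have no common piece, because a grid vertex is interior to at most one cut. The two unit cells of a joint (J1) or (J2) share a unit side, and we say that the joint \emph{belongs} to the cut containing that side. A joint (J2) belongs to a cut that is perpendicular to $s$ and ends at $z$. Hence at most $\tau(r+2)$ joints belong to any cut. A part splits only joints that belong to the at most four cuts containing the sides of its cell, and at most $\tau$ joints (J3). This proves (F2).

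For (F3), we follow an edge $uv$ of $T$ of type $t$ in the glued digraph. At its ends we use joints (J3). When the edge meets a cut, we walk along the patch to the joint (J1) of its group, change sides there, and walk back along the patch on the other side. The joints (J2) let us pass between consecutive unit cells along the patch. So each point other than $\rho$ reaches its parent, and hence reaches $\rho$.

\smallskip\noindent\emph{Step 2: flow.}
Consider again a cut $s=[0,L]$ and a type $t$. Suppose that $k\ge1$ edges of type $t$ cross $s$, and note that $k<n$. Call the sides of $s$ the first and the second. Let $F(y)$ be the number of these edges that cross $[0,y]$ from the first side to the second, minus the number that cross it in the other direction. Set $q=\lceil k/m\rceil$ and
\[
G(y)=q\,\lfloor F(y_i)/q\rfloor\qquad\text{for } y_i\le y<y_{i+1},\quad 0\le i<m .
\]
The jump of $G$ at the portal $y_i$ is $qz_i$, where $|z_i|\le|F(y_i)-F(y_{i-1})|/q+1$. The total variation of $F$ is at most $k$, so $\sum_i|z_i|\le k/q+m\le2m$. Thus the jumps of $G$ form a coarse function. Moreover, $|F-G|\le3n$, and
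\begin{equation}\label{eq:bv}
\int_0^L|F(y)-G(y)|\,dy\ \le\ k\,\frac Lm+(q-1)L\ \le\ \frac{2kL}{m}.
\end{equation}
Here the first term bounds the error of replacing $F(y)$ by $F(y_i)$, and the second bounds the error of rounding.

Divide $s$ at the crossings, the portals and the grid vertices. On each resulting interval, $F-G$ is a constant integer. To the adjacent unit cell on the first side, add $|F-G|$ links of type $t$ along the interval, directed forwards if $F>G$ and backwards otherwise. To the adjacent unit cell on the second side, add the reverse links.

We check (F1). The links of Step~1 have zero excess within each unit cell. Let $X$ be the part formed by all the pieces in a cell $R$. Its excess at the sites is zero. Along a unit side in the interior of $R$, the contributions of the two adjacent unit cells cancel. So only the sides of $R$ contribute, and those on the outer boundary contribute nothing.

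Let $J\subseteq s$ be a side of $R$, and suppose that $R$ is on the first side of $s$. In the other case all signs are reversed. At a location $y$ in the interior of $J$, the links coming from $T$ contribute the jump of $F$ at $y$. The links added along $J$ contribute minus the jump of $F-G$. The sum is the jump of $G$, which is coarse. At each end of $J$, the added links contribute at most $3n$ in absolute value, and a corner is an end of two sides. Hence $\ex_{N_X}\in M(X)$.

Removing points from the part of a unit cell changes the excess only at its site, where the absolute value stays at most $n$. The excess of a single point is also of this form. This proves (F1). The new links do not affect (F2) or (F3).

\smallskip\noindent\emph{Step 3: cost.}
Choose the shift uniformly at random. The position of the integer grid relative to $T$ does not depend on the shift. Fix a crossing of an edge of type $t$ with a grid line. Let $g>0$ be the distance from it to the next location on that line, in the increasing direction, where an edge of type $t$ crosses. If there is none, put $g=\infty$. The value $g$ does not depend on the shift either.

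The length $L$ of the cuts on this line is a power of two, and $\Pr[L\ge2^i]=2^{-i}$ for $0\le i<h$. Therefore $\mathbb{E}[L]\le h$, and $\Pr[L\ge z]\le1/z$ for every $z>0$.

Step~1 is paid for by charging $4\omega_tg$ to the crossing whenever $g\le L/r$. The expected charge is at most $4\omega_t/r$. By~\eqref{eq:bv}, Step~2 is paid for by charging $4\omega_tL/m$ to each crossing. The expected charge is at most $4\omega_th/m=4\omega_t/r$.

An edge of length $\ell$ has at most $\sqrt2\,\ell$ crossings, because its ends differ by an integer vector. So the expected added cost is at most $(8\sqrt2/r)\cost(T)\le(12/r)\cost(T)$, and some shift achieves this bound.
\end{proof}

It remains to reduce an arbitrary instance to one with small integer coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=\lceil40/\varepsilon\rceil$. Scale the instance so that coordinates and profile costs are integers. Every positive cost of a tree is then at least one. Suppose that the instance is feasible, and let $U\ge1$ be the least power of two with $U\ge\OPT$. There are $b^{O(1)}$ possible values of $U$, and we try them all.

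For each of the two coordinates, shrink every gap longer than $2U$ between consecutive values to exactly $2U$. No distance increases, and a distance that is now smaller than $2U$ has not changed. Then round the coordinates to multiples of $\gamma=U/(rnW)$. This changes the cost of any tree by at most $2U/r$. After a translation, and after dividing all coordinates and profile costs by $\gamma$, the coordinates are integers in $[0,2^{h-1})$ with $2^h=O(rn^2W)$.

For each shift, apply Lemma~\ref{lem:dp} to its frame, and Lemma~\ref{lem:tree} to the output. We have
\[
\Lambda=(n\tau Wr)^{O(1)},\qquad \kappa=O(\tau r),\qquad |M(X)|\le(n2^{hr})^{O(\tau)}=(nWr)^{O(\tau r)},
\]
which gives the running time. To avoid irrational numbers, we round every length up by a factor of at most $1+1/r$. The dynamic program minimizes over a family of networks that does not depend on the lengths, so it loses at most this factor.

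By Lemma~\ref{lem:structure}, some shift yields a tree within a factor $(1+12/r)(1+1/r)\le1+14/r$ of the optimum of the rounded instance. In the shrunk instance, this tree costs at most
\[
(1+14/r)(\OPT+2U/r)+2U/r\ \le\ \OPT+19U/r\ <\ 2U .
\]
So each of its edges of positive weight is shorter than $2U$ there, and the tree has the same cost in the original instance. If $\OPT>0$, then $U<2\,\OPT$, and the cost is at most $(1+38/r)\OPT$. If $\OPT=0$, then $U=1$, and the cost is less than one and hence zero.

We return the best tree found, again evaluating lengths up to a factor $1+1/r$. Its cost is at most $(1+40/r)\OPT\le(1+\varepsilon)\OPT$. Every tree found is feasible, and if none is found the instance is infeasible.
\end{proof}

\subsection{Other metrics}\label{sec:other}

\begin{theorem}\label{thm:tw}
If the metric is the shortest-path metric of a given connected graph $H$ of treewidth $k\ge1$, and the points are located at vertices of $H$, then \texttt{TCMST} can be solved exactly in time $(n\tau|V(H)|)^{O(\tau k)}\,b^{O(1)}$.
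\end{theorem}

\begin{proof}
Let $C=V(H)$, and let the regions be the edges of $H$. A region is \emph{incident} with its two ends, and a point with its location. Compute a tree decomposition of width $O(k)$~\cite{BDDFLP}, attach each piece to a bag containing the vertices incident with it, and make the tree binary. For each part $X$, only $O(k)$ vertices are incident both with a piece in $X$ and with a piece outside $X$. Let $M(X)$ contain all functions that are supported on the hubs at these vertices and have integer values in $[-n,n]$.

Route each edge of an optimal tree along a shortest path of $H$. This gives a network of cost $\OPT$. Each tree edge contributes $-1$, $0$ or $1$ to the excess of a part at a hub, so (F1) holds. Make each hub a joint with all the pieces incident with its vertex, if there are at least two. Then (F2) holds with $\kappa=O(\tau k)$, and (F3) holds because the glued digraph contains the digraph of the network. Lemmas~\ref{lem:dp} and~\ref{lem:tree} finish the proof.
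\end{proof}

One can map an $n$-point metric at random into a tree, in polynomial time, so that no distance decreases and each grows by a factor $O(\log n)$ in expectation~\cite{FRT}. For fixed doubling dimension and aspect ratio at most $\Phi\ge2$, the same holds with expected factor $1+\varepsilon$ and a graph of treewidth $(2\log\Phi/\varepsilon)^{O(1)}$~\cite{Talwar}. Solving the image instance by Theorem~\ref{thm:tw} gives the following.

\begin{corollary}
For fixed $\tau$, \texttt{TCMST} has a randomized polynomial-time algorithm with expected ratio $O(\log n)$ in every metric. For fixed $\tau$ and $\varepsilon$, it has a randomized quasi-polynomial algorithm with expected ratio $1+\varepsilon$ in metrics of fixed doubling dimension and polynomial aspect ratio.
\end{corollary}

\section{Modeling other constrained problems}\label{sec:models}

Each reduction below uses a fixed number of types and weights in $\{0,1\}$, so Theorem~\ref{thm:main} runs in polynomial time for fixed $\varepsilon$. Unless stated otherwise, types have weight one and profiles have cost zero.

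\subsection{Degree constrained spanning trees}

\begin{corollary}\label{cor:deg}
There is a PTAS for the following problem. Given points in the Euclidean plane and a set $S_v\subseteq[n-1]$ for each point $v$, find a shortest spanning tree $T$ with $\deg_T(v)\in S_v$ for every $v$.
\end{corollary}

\begin{proof}
Use one type and any root. Allow $x$ children at a point $v\ne\rho$ if $x+1\in S_v$, and at the root if $x\in S_\rho$.
\end{proof}

In the notation of~\cite{VCSS}, the maximum degree problem \texttt{MDMST} is the case $S_v=\{1,\dots,d^*(v)\}$. The minimum degree problem \texttt{mDMST} and its generalization are the case $S_v=\{1\}\cup\{\ell(v),\dots,u(v)\}$. For the fixed-leaves problem \texttt{FmDMST}, take $S_v=\{1\}$ at the prescribed leaves and $S_v=\{\ell(v),\dots,n-1\}$ elsewhere. None of these bounds needs to be constant.

\subsection{Global constraints}

Formulas of $\mathsf{CMSO}$ may quantify over vertices, edges and sets of them, and may test incidence, colors, and the size of a set modulo a constant. We use the following form of a theorem of Courcelle~\cite{Courcelle}.

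Let $\varphi$ be a $\mathsf{CMSO}$ sentence about trees with vertex colors from a finite set $\Sigma$. Then there are a finite set $Q$ of states, a subset $Q^+\subseteq Q$, and a function $\delta:\Sigma\times\mathbb{N}^Q\to Q$, computable in polynomial time, with this property. Root a colored tree anywhere. From the leaves upwards, give each vertex the state $\delta(c,x)$, where $c$ is its color and $x$ counts its children in each state. The tree satisfies $\varphi$ if and only if the state of the root is in $Q^+$.

\begin{theorem}\label{thm:mso}
Fix a finite set $\Sigma$ and a $\mathsf{CMSO}$ formula $\varphi(X_1,\dots,X_j)$ whose free variables are vertex sets. There is a PTAS for the following problem. The input consists of $\Sigma$-colored points in the Euclidean plane, sets $S_v\subseteq[n-1]$, and integers $0\le k_1,\dots,k_j\le n$. The goal is to find a shortest spanning tree $T$ such that $\deg_T(v)\in S_v$ for every $v$, and $T$ satisfies $\varphi(X_1,\dots,X_j)$ for some sets with $|X_i|=k_i$.
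\end{theorem}

\begin{proof}
Regard membership in $X_1,\dots,X_j$ as part of the color, and take $Q$, $Q^+$ and $\delta$ as above. The types are the states in $Q$, with weight one, and $j$ further types $t_1,\dots,t_j$, with weight zero. For each $i$, add $k_i$ \emph{tokens}. These are new points, located anywhere, that have no children and whose leaving edge has type $t_i$. Choose an original point as the root.

An original point $v$ may have at most one child of each type $t_i$, and we put $v$ in $X_i$ if it has one. Its profile thus determines its extended color $c$ and the vector $x\in\mathbb{N}^Q$ that counts its other children. Write $|x|$ for their total number. If $v\ne\rho$, allow the profile when $a_v=\delta(c,x)$ and $|x|+1\in S_v$. At the root, allow it when $\delta(c,x)\in Q^+$ and $|x|\in S_\rho$.

Tokens are leaves, so deleting them from a feasible tree gives a spanning tree of the original points with the same cost. By induction from the leaves, the type of each remaining edge is the state of its tail. So this tree has all the required properties. Conversely, a tree with these properties becomes feasible when we label its edges by states and attach the tokens to the members of the sets $X_i$.
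\end{proof}

Taking $X_1$ to be the set of leaves and trying all admissible values of $k_1$, we can impose any bound on the number of leaves. A fixed bound on the diameter, measured in edges, is a first-order property. These are the two kinds of global constraints named in~\cite{VCSS}. Theorem~\ref{thm:mso} also covers caterpillars, properly colored trees, trees containing a perfect matching, and any fixed combination of such requirements.

It further covers the dependency constraints of~\cite{VCSS} when they are defined by colors. More precisely, whether one edge depends on another must be determined by the colors of their ends and by which ends coincide. The bounds of an edge must be fixed constants determined by the colors of its ends. Such constraints are first-order properties of the colored tree.

\subsection{Tours and facility location}

\begin{corollary}
Fix a regular language $\mathcal{L}\subseteq\Sigma^*$. Given $n\ge3$ points in the Euclidean plane with colors in $\Sigma$, there is a PTAS for finding a shortest closed tour $v_1,\dots,v_n$ through all of them whose word of colors is in $\mathcal{L}$.
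\end{corollary}

\begin{proof}
Try all choices of $v_1$ and $v_n$, and let $\rho=v_n$. The types are the states of a deterministic automaton for $\mathcal{L}$. The point $v_1$ has no children, and the type of its leaving edge is the state reached by reading its color from the initial state. Every other point has exactly one child, and reads its own color from the state on the entering edge. The resulting state must be the type of its leaving edge, or must be accepting if the point is $\rho$. The feasible trees are the admissible Hamiltonian paths from $v_1$ to $v_n$. The closing edge adds the same length to all of them.
\end{proof}

The language $(\text{red}\ \text{blue})^*$ gives the bipartite traveling salesman problem. Pickup and delivery of identical unit items by a vehicle of fixed capacity~\cite{CM} is obtained by letting the state be the load.

\begin{corollary}
There is a PTAS for the following problem. We are given clients and facilities in the Euclidean plane, an integer $k$, and a cost $f_i(x)\in\mathbb{Q}_{\ge0}\cup\{\infty\}$ for assigning exactly $x$ clients to facility $i$. The goal is to assign every client to a facility, using at most $k$ facilities, so as to minimize the sum of the assignment distances and the facility costs.
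\end{corollary}

\begin{proof}
Add a root, and use types $1,2,3$ with weights $1,0,0$. A client has no children, and its leaving edge has type $1$. Facility $i$ may have $x$ children, all of type $1$, at cost $f_i(x)$ whenever this is finite. Its leaving edge has type $2$ if $x\ge1$, and type $3$ otherwise. The root accepts no child of type $1$, at most $k$ of type $2$, and any number of type $3$. Feasible trees correspond to assignments of the same finite cost.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the Euclidean plane, constraints that count incident edges of boundedly many types never prevent a PTAS, and neither does any fixed $\mathsf{CMSO}$ property of the tree. The proof relies on the boundary of a cell being one-dimensional, so that relative precision $1/m$ in~\eqref{eq:bv} takes only $O(m+\log n)$ bits. A two-dimensional face would take on the order of $m^2$ bits.

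\begin{question}
Does \texttt{TCMST} with fixed $\tau$ and unit weights have a PTAS in $\mathbb{R}^3$, or in metrics of planar graphs?
\end{question}

By Theorem~\ref{thm:hard}, the exponent in Theorem~\ref{thm:main} must depend on $\tau$ unless $\mathsf{FPT}=\mathsf{W}[1]$. We do not know whether it must depend on $\varepsilon$, even for Corollary~\ref{cor:deg}.

\begin{question}
For unit weights in the plane, can ratio $1+\varepsilon$ be achieved in time $f(\tau,\varepsilon)\,b^{O(\tau)}$?
\end{question}

\end{document}
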